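# When can a single-layer graph convolutional network be Bayes-optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Duranthon and Zdeborová predicted that a single-layer graph convolutional network (GCN), trained by empirical risk minimization on the contextual stochastic block model (CSBM), attains at most half of the Bayes-optimal learning rate. We ask how much of this gap a different training can remove. We let the weights and the self-loop depend arbitrarily on the observed data, unlabelled nodes included, and we work on dense directed graphs in the high-dimensional limit. We prove an explicit criterion that decides, except in its equality case, whether the GCN can be Bayes-optimal. On one side, logistic regression on message-passing pseudo-labels comes arbitrarily close to the Bayes error; on the other, every training rule misses it by a constant. Optimality is always reachable when the graph signal is strong enough. When the number $\alpha$ of nodes per feature is large, the error exponent of empirical risk minimization cannot be improved until its error is about $1/\alpha$. Past that point the best error drops to the Bayes error.

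## 1 Introduction and related work

A network can miss the Bayes-optimal accuracy because of its architecture or because of its training. Analyzing one training procedure does not tell which is responsible. In this article we separate the two causes for the simplest graph neural network.

**GCNs in the high-dimensional limit:** The test error of a single-layer GCN on the CSBM [7] was computed with the replica method in [5] for ridge regression. Duranthon and Zdeborová [1] treated general convex losses, and also the neural-prior model (GLM–SBM) of [4]. They found a gap to the Bayes error in every case they examined. At large graph signal $\lambda$ they predict an error $e^{-\lambda^2\tau^\infty(1+o(1))}$ with $\tau^\infty\le1/2$, whereas the Bayes-optimal rate is $1$.

Their later work [2] narrows the gap by changing the architecture. It predicts that two convolutions on the symmetrized graph give the optimal rate, and that large depth comes close to the optimal accuracy. When the signals of the graph and of the features both diverge with the size, [6] proves that a GCN with a tuned self-loop reaches the exact recovery threshold. All these works analyze specific training procedures.

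The Bayes error of the semi-supervised CSBM was derived in [3]. Rigorous results for the unsupervised problem are in [8, 9].

**Storage capacity:** Our question amounts to asking whether the convolved features linearly separate the labels predicted by the Bayes classifier. Separability thresholds are known for random labels [10, 11], for generalized linear models [12] and for Gaussian mixtures [13]. Separability of the true labels after a graph convolution is studied in [14].

Here the labels to be stored are a nonlinear function of the whole data set, and so they depend on all the noise in the patterns. We know of no earlier capacity formula for such labels.

**Main contribution:** All our results are proved for the Bernoulli graph with average degree proportional to the number of nodes.

First we give a criterion on the CSBM, in terms of two self-consistent equations, for the existence of a Bayes-optimal training rule. Only its equality case is left undecided. Its negative part covers all losses, regularizers, algorithms and data-dependent self-loops.

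Then we show that with informative features and large $\alpha$, optimality is reachable for weak graphs and for strong graphs, but not for some graphs in between. For strong graphs one layer reproduces the Bayes classifier on every test node, on both the CSBM and the GLM–SBM.

Last we locate, on the CSBM at large $\alpha$, the signal up to which the error exponent of [1] is the best possible.

## 2 Models, setup

**Attributed SBMs:** We keep the models and the notation of [1]. There are $N$ nodes with labels $y_i=\pm1$. Given $y$, the entries of the directed adjacency matrix are independent, with
$$A_{ij}\sim\mathrm{Bernoulli}\Big(p+\lambda\sqrt{p(1-p)/N}\;y_iy_j\Big).$$
The features are $X\in\mathbb R^{N\times M}$. Let $u\in\mathbb R^M$ and $W\in\mathbb R^{N\times M}$ have independent standard Gaussian entries.

- In the CSBM, $y$ is uniform and $X=\sqrt{\mu/N}\,yu^T+W$.
- In the GLM–SBM, $X=W$ and $y=\operatorname{sign}(Xu)$.

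The labels are revealed on a uniformly random set $R$ of $\lfloor\rho N\rfloor$ nodes, and the test set $T$ is its complement. We fix $p,\rho\in(0,1)$, $\lambda>0$ and $\mu\ge0$, and let $N\to\infty$ with $N/M\to\alpha$. The number of weights per test node tends to
$$\delta=\frac1{\alpha(1-\rho)} .$$
We write $Z$ for a standard Gaussian, $\Phi$ for its distribution function, and "whp" for "with probability tending to one".

**GCN architecture and training rules:** Set $G_{ij}=(A_{ij}-p)/\sqrt{Np(1-p)}$ and $F=X/\sqrt N$. The GCN outputs
$$h=(G+cI)Fw,\qquad w\in\mathbb R^M,\quad c\in\mathbb R\cup\{\infty\},$$
where $c=\infty$ means $h=Fw$. Node $i$ is misclassified if $y_ih_i\le0$.

A *training rule* is any measurable map $(A,X,R,y_R)\mapsto(c,w)$; it may use the parameters of the model. Let $\mathrm{Err}^*_N$ be the infimum, over all rules, of the expected fraction of misclassified test nodes.

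**Bayes-optimal performances:** The Bayes classifier is the sign of $m_i^{\rm BO}=\mathbb E[y_i\mid A,X,R,y_R]$. Call its error $\mathrm{Err}_N^{\rm BO}$. We say that optimality is *reachable* if $\mathrm{Err}^*_N-\mathrm{Err}^{\rm BO}_N\to0$, and *unreachable* if the lower limit of this difference is positive.

On the CSBM let $(q,\gamma)$ be the unique solution of
$$q=\rho+(1-\rho)\,\mathbb E\tanh(\gamma+\sqrt\gamma Z),\qquad \gamma=2\lambda^2q+\frac{\mu^2q}{\alpha(1+\mu q)} .\tag{1}$$
Then $\mathrm{Err}_N^{\rm BO}\to\Phi(-\sqrt\gamma)$, and approximate message passing (AMP) attains this error [3]. Appendix B proves the version that we need.

## 3 Asymptotic criterion for the optimality of the GCN

If $\delta\ge1$, then $Fw$ can take arbitrary values on all but $o(N)$ test nodes, so optimality is reachable. We therefore assume $\delta<1$, which implies $\alpha>1$.

For $c\in\mathbb R$ let $z$ be the root in $(0,1/\alpha]$ of $z+c^2z(1-z)=1/\alpha$. Define
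$$\beta=\frac{(1-z)\mu}{1+\mu},\qquad \Lambda_t=z\,\frac{\lambda^2t+2\lambda c+\beta c^2}{1-\beta t},\qquad \Lambda=\Lambda_{1-q},\qquad \Delta=\Lambda_1-\Lambda .\tag{2}$$
At $c=\infty$ we use the limits $z=0$, $zc=0$ and $zc^2=1/\alpha$. We will see that $0\le\Delta<\gamma$.

**Result 3.1 (Criterion on the CSBM).** *Assume $\delta<1$. Let $b\sim\mathcal N(\gamma y,\gamma)$, with $y$ a uniform sign, be independent of $Z$. For real $a,a'$ set*
$$\varpi=a|b|+a'\tanh|b|,\qquad n_b=\mathbb E\big[|b|\,(Z-\varpi)_+\big],\qquad n_m=\mathbb E\big[\tanh|b|\,(Z-\varpi)_+\big].$$
*For every $c\in\mathbb R\cup\{\infty\}$ the equations*
$$\delta a=k+n_m-\frac{n_b}\gamma,\qquad \delta a'=\Lambda k,\qquad\text{where }\ k=\frac{n_b+\Lambda n_m}{\gamma-\Delta}-n_m,\tag{3}$$
*have a unique solution $(a,a')$. Let $\mathcal D(c)=\mathbb E\,\Phi(-\varpi)$ at this solution.*

1. *If $\mathcal D(c)<\delta$ for some $c$, optimality is reachable.*
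2. *If $\mathcal D(c)>\delta$ for every $c$, optimality is unreachable.*

In the first case the training can be done by pseudo-labelling [15].

**Result 3.2 (An optimal training rule).** *On the CSBM, assume $\mathcal D(c)<\delta<1$. Let $b^t\in\mathbb R^N$ be the output of $t$ steps of the AMP iteration (12), and let $w$ minimize*
$$\sum_{i\in T}\log\big(1+e^{-\operatorname{sign}(b_i^t)\,h_i}\big)+r\|w\|^2 .\tag{4}$$
*For every $\varepsilon>0$ there are $t$ and $r>0$, independent of $N$, such that the expected test error is at most $\Phi(-\sqrt\gamma)+\varepsilon$ for large $N$.*

As a check, take $\mu=0$ and $c=\infty$, so that the patterns are independent of the Bayes labels. Then $\Lambda=\Delta=0$ and $\mathcal D=1/2$, which is Cover's threshold [10].

**Outline of the derivation:** We look for one of two certificates having the signs of the Bayes classifier. The first is an output of the GCN. The second is a vector orthogonal to all its outputs.

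In the limit, $G$ and $F$ become explicit operators on a space of random variables. We decompose vectors along the range of the GCN and its orthogonal complement, keeping track of the Bayes field. The dependence between labels and patterns then reduces to a quadratic form of rank two. This form defines a concave problem with optimality conditions (3). Its maximizer yields the first certificate if $\mathcal D<\delta$ and the second if $\mathcal D>\delta$. The full proof is in appendix A.

## 4 Consequences

The results of this section are proved in appendix C.

**Result 4.1 (Phases on the CSBM).**

1. *Optimality is reachable whenever $\alpha(1-\rho)\le2$. More generally, for $\delta<1$ there is $c_0\in(-\lambda(1-q),0)$ at which $\Lambda=0$, and optimality is reachable if*
$$\alpha(1-\rho)<\max_{x\ge0}\frac{1-x^2/\Delta(c_0)}{\mathbb E(Z-x)_+^2}.\tag{5}$$
2. *For fixed $\mu>0$, $\alpha$ and $\rho$, it is reachable for all small enough $\lambda$.*
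3. *For fixed $\lambda$, $\mu$ and $\rho$, it is unreachable for all large enough $\alpha$.*

Consider the high-signal setting of figure 1 of [1], namely $\alpha=4$, $\rho=0.1$, $\lambda=1.5$ and $\mu=3$. Numerically $\Delta(c_0)\approx1.2$, and the right side of (5) exceeds $4$ while the left side is $3.6$. The gap displayed there is thus due entirely to the training.

The next result does not need Gaussian features.

**Result 4.2 (Strong graphs).** *Let $\alpha>1$. Let $(X,y)$ have any law such that $X$ has rank $M$, and let the graph depend on it only through $y$. Suppose that the column space of $X$ contains a unit vector $\sigma$, chosen without using the graph, with $\|\sigma\|_\infty\to0$ and $y^T\sigma/\sqrt N\to\omega>0$ in probability. There is $C=C(p,\rho)$ such that, if*
$$\lambda\min(\omega,\sqrt\rho)\ge\sqrt{2\log\alpha}+C,$$
*then whp some GCN with $c=0$ agrees with the Bayes classifier on every test node. In particular optimality is reachable.*

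*One can take $\omega^2=2/\pi$ on the GLM–SBM and $\omega^2=2\tau^\infty$ on the CSBM, where $\tau^\infty=\frac{1+\mu}{2(1+\alpha+\mu)}$ is the rate found in [1].*

Since $\gamma\sim2\lambda^2$ as $\lambda\to\infty$, the best learning rate of a single layer on the CSBM is the Bayes-optimal rate $1$, for every fixed $\alpha$ and $\mu$.

Results 4.1 and 4.2 also show that the phase diagram is re-entrant. Fix $\mu>0$, $\rho$ and $\lambda_0$, and take $\alpha$ large. Optimality is then reachable at small $\lambda$, unreachable at $\lambda_0$, and reachable again at large $\lambda$.

The rate $\tau^\infty$ nevertheless describes a true limit of the architecture when the features are few.

**Result 4.3 (How far the rate $\tau^\infty$ is optimal).** *On the CSBM fix $\mu$, $\rho$ and $\theta>0$, and set $\lambda^2\tau^\infty=\theta\log\alpha$. Let $N\to\infty$ and then $\alpha\to\infty$.*

1. *If $\theta<1$, the lower and upper limits of $\mathrm{Err}_N^*$ are both $\alpha^{-\theta+o(1)}=e^{-\lambda^2\tau^\infty(1+o(1))}$. This is attained by the large-regularization estimator of [1].*
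2. *If $\theta>1$, then for large $\alpha$, $\ \mathrm{Err}^*_N\to\Phi(-\sqrt\gamma)=e^{-\lambda^2(1+o(1))}$.*

As $\theta$ crosses $1$, the best error therefore falls from about $\alpha^{-1}$ to $\alpha^{-\Theta(\alpha)}$.

## 5 Conclusion

On the dense CSBM the gap between a single-layer GCN and the Bayes classifier has two different origins, and the sign of $\min_c\mathcal D(c)-\delta$ tells them apart. Where it is negative, training alone closes the gap. Where it is positive, the architecture has to change.

Our optimal rule first computes the Bayes labels by AMP. It shows what the architecture permits and gives no computational advantage over AMP. We do not know whether a single natural objective can do as well. We also leave open the equality case, the exact value of the best error in the unreachable phase, and sparse graphs.

## References

[1] O. Duranthon, L. Zdeborová. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818.

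[2] O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

[3] O. Duranthon, L. Zdeborová. Optimal inference in contextual stochastic block models. arXiv:2306.07948.

[4] O. Duranthon, L. Zdeborová. Neural-prior stochastic block model. arXiv:2303.09995.

[5] C. Shi, L. Pan, H. Hu, I. Dokmanić. Homophily modulates double descent generalization in graph convolution networks. arXiv:2212.13069.

[6] H.-X. Wang, Z. Wang. Optimal exact recovery in semi-supervised learning: a study of spectral methods and graph convolutional networks. arXiv:2412.13754.

[7] Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. NeurIPS, 2018.

[8] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685.

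[9] Z. Ma, S. Nandy. Community detection with contextual multilayer networks. arXiv:2104.02960.

[10] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[11] E. Gardner. The space of interactions in neural network models. J. Phys. A, 1988.

[12] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist., 2020.

[13] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. ICML, 2020.

[14] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. ICML, 2021.

[15] D.-H. Lee. Pseudo-label: the simple and efficient semi-supervised learning method for deep neural networks. ICML workshop, 2013.

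[16] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[17] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[18] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[19] A. El Alaoui, M. Sellke. Algorithmic pure states for the negative spherical perceptron. J. Stat. Phys., 2022.

[20] C. Bordenave, D. Chafaï. Around the circular law. Probab. Surveys, 2012.

[21] R. Latała. Some estimates of norms of random matrices. Proc. AMS, 2005.

[22] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[23] R. Vershynin. High-dimensional probability. Cambridge University Press, 2018.

## A Proof of the criterion

We work on the CSBM with $\delta<1$. Write $\kappa=1-\rho$, $\bar q=1-q$ and $\bar\mu=\mu/(1+\mu)$. Let $K_c=1_T(G+c)F$ and $K_\infty=1_TF$, where $1_T$ restricts to the test nodes.

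### A.1 The limit operators

Let a probability space $\Omega$ carry a uniform sign $y$ and an independent Bernoulli$(\rho)$ variable $1_R$, and put $1_T=1-1_R$. Let $\Omega'$ carry a standard Gaussian $u$. Set $\mathcal H=L^2(\Omega)$ with $\langle x,x'\rangle=\mathbb Exx'$, and $\mathcal H'=L^2(\Omega')$ with $\langle w,w'\rangle=\alpha^{-1}\mathbb Eww'$.

We need linear isometries
$$g_1,g_2:\mathcal H\to\mathcal H,\qquad f_1:\mathcal H'\to\mathcal H,\qquad f_2:\mathcal H\to\mathcal H'$$
whose ranges are centered Gaussian spaces, independent of each other and of $y,1_R,u$. They are built in stages. At each stage, extend the four maps to the $L^2$ spaces of the current σ-fields using fresh Gaussian variables, and add these variables to the σ-fields. Then take the closure of the union.

Define
$$G=\lambda y\langle y,\cdot\rangle+g_1+g_2^*,\qquad F=\sqrt\mu\,y\langle u,\cdot\rangle+f_1+\alpha^{-1/2}f_2^* .\tag{6}$$
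This writes state evolution with the creation and annihilation operators familiar from free probability. We use the same letters for finite objects and for their limits.

**Lemma A.1.** *To each $x\in\mathcal H$ or $\mathcal H'$ one can attach random vectors $x^N\in\mathbb R^N$ or $\mathbb R^M$, with $y,1_R,u$ attached to themselves, such that the following holds in probability. The empirical law of the coordinates of any finite family in the same space converges to its joint law, together with second moments. Moreover $\|(Gx)^N-Gx^N\|=o(\sqrt N)$, and likewise for $G^*,F,F^*$.*

*Proof.* Couple $A$ monotonically with an i.i.d. Bernoulli$(p)$ matrix. Given $y$, the centered difference has independent bounded entries of variance $O(N^{-1/2})$. By [21] its expected norm is $O(N^{3/8})$. Hence $G=\lambda yy^T/N+G_0+o(1)$ in operator norm, where $\sqrt NG_0$ has i.i.d. bounded standardized entries. The norms of $G$ and $F$ are bounded whp.

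We use the master theorem for tensor programs [16, Theorem 2.10], in its non-Gaussian form [17]. A program starts from Gaussian vectors and applies finitely many operations of two kinds:

- coordinatewise smooth maps whose derivatives of all orders are polynomially bounded;
- products with given independent square matrices or their transposes, the entries being independent and centered, with variance $1/N$ and $j$-th moments $O(N^{-j/2})$.

The theorem says that empirical averages of such maps converge to expectations. The limit of $G_0x$ is a Gaussian $g_1x$ plus $\sum_{x'}x'\,\mathbb E[\partial x/\partial(g_2x')]$, the sum running over earlier inputs $x'$ of $G_0^T$. By Stein's lemma this sum is $g_2^*x$. The same rule for $W$ gives (6).

We view $W$ as $M$ columns of a square matrix. The vectors $y$, $1_R$ and the indicator of these columns are, up to $o(N)$ coordinates, step functions of Gaussian vectors. They are therefore $L^2$ limits of program vectors. By induction on the stages, so is every $x$. Define $x^N$ by letting the approximating program vary slowly enough with $N$. The claims pass to the limit because the operator norms are bounded. ∎

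The lemma uses only $\alpha>1$, and it also holds for Gaussian $G_0$. Appendix B constructs $m,b\in\mathcal H$ and $\hat u\in\mathcal H'$ such that
$$\begin{gathered}m=1_Ry+1_T\tanh b,\qquad b=\gamma y+\xi,\qquad \xi=\lambda g_1m+\lambda g_2m+\sqrt\mu f_1\hat u,\\ \hat u=\frac{\sqrt\mu}{1+\mu q}\big(\sqrt\mu\,qu+\alpha^{-1/2}f_2m\big),\qquad \|m\|^2=\langle y,m\rangle=q,\qquad\|\xi\|^2=\gamma .\end{gathered}\tag{7}$$
It also shows that $\|m^{\rm BO}-m^N\|=o(\sqrt N)$ in probability.

Let $\mathcal G$ be the sum of the ranges of $g_1,g_2,f_1$, and let $\mathcal G_\perp=\{\zeta\in\mathcal G:\zeta\perp\xi\}$. The space $\mathcal G_\perp$ is independent of $(y,1_R,b)$. By Stein's lemma the projection of $m$ on $\mathcal G$ is $\bar q\xi$. Hence
$$g_1^*m=g_2^*m=\lambda\bar qm,\qquad f_1^*m=\sqrt\mu\,\bar q\hat u,\qquad \bar\mu F^*m=\sqrt\mu\,\hat u .\tag{8}$$

### A.2 The outputs are spread out

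**Lemma A.2.** *For each $c$ there is $\eta>0$ such that whp, for all $w\in\mathbb R^M$ and all sets $J$ with $|J|\le\eta N$,*
$$\sum_{i\in T\setminus J}|(K_cw)_i|\ge\eta\sqrt N\|w\|.$$

*Proof.* By a bound of Tao and Vu [20, Lemma 4.11], for each $\varepsilon>0$ all but $\varepsilon N$ singular values of $G_0+cI$ exceed a positive constant whp. The same then holds for $B=G+cI$, with some constant $s_\varepsilon$. For $c=\infty$ take $B=I$.

Condition on $G,y,R$. Keep the rows $T\setminus J$ of $B$, and project the result orthogonally to the image of $y$; this removes the spike of $F$. By interlacing, for small $\varepsilon$ and $\eta$, at least $\ell=\lceil(\kappa+1/\alpha)N/2\rceil$ singular values still exceed $s_\varepsilon$. So
$$\|(K_cw)_{T\setminus J}\|\ge s_\varepsilon\|W_Jw\|/\sqrt N$$
for an $\ell\times M$ standard Gaussian matrix $W_J$.

Since $\kappa>1/\alpha$, the least singular value of $W_J$ is at least $c_1\sqrt N$ except with probability $e^{-c_1N}$, where $c_1>0$ does not depend on $\eta$. For small $\eta$ a union bound over $J$ gives $\|(K_cw)_{T\setminus J}\|\ge s_\varepsilon c_1\|w\|$.

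Now take $|J|\le\eta N/2$ and also remove the $\lfloor\eta N/2\rfloor$ largest coordinates. The remaining ones are $O(\|w\|/\sqrt N)$ and have Euclidean norm at least $s_\varepsilon c_1\|w\|$. This gives the claim with a smaller $\eta$. ∎

In particular the limit operator $K_c$ is bounded below. Its range $\mathcal S$ is thus closed in $\mathcal H_T=1_T\mathcal H$. We write $\mathcal S^\perp$ for its orthogonal complement in $\mathcal H_T$.

### A.3 Decomposition along the range of the GCN

The definitions give
$$(1-z)(1-c^2z)=1-\frac1\alpha,\qquad zc^2\le\frac1\alpha,\qquad \Delta=\frac{zq(\lambda+\beta c)^2}{(1-\beta)(1-\beta\bar q)},$$
$$\Lambda_t=z\Big[c\lambda+\frac{(\lambda+\beta c)(c+\lambda t)}{1-\beta t}\Big],\qquad t\Lambda_t=z\Big[\frac{(c+\lambda t)^2}{1-\beta t}-c^2\Big]\ge-\frac1\alpha\quad(0\le t\le1).\tag{9}$$

We first check that $\Delta<\gamma$. At $c=\infty$ one finds $\gamma-\Delta=2\lambda^2q$. For finite $c$ let $P=1+\mu q$. Comparing $\tanh b$ with the best linear estimator of $y$ gives $\bar q\le1/(1+\gamma)$. Hence $\gamma\bar q\le q$, and so $\alpha P\ge\mu^2\bar q$. By Cauchy–Schwarz,
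$$z(\lambda+\beta c)^2\le\frac\gamma q\Big[\frac z2+\frac{(1-\alpha z)P}{(1+\mu)^2}\Big].$$
Also $(1+\mu)^2(1-\beta)(1-\beta\bar q)=(1+z\mu)(P+z\mu\bar q)$. It therefore suffices that $\mu P+\mu\bar q+\alpha P>(1+\mu)^2/2$. This follows from $\alpha P>(P+\mu^2\bar q)/2$ and $(1+\mu)^2=(1+\mu)(P+\mu\bar q)$.

For $x\in\mathcal H_T$ put $n_b=\langle b,x\rangle$ and $n_m=\langle m,x\rangle$. Define $k,a,a'$ by (3), with $\delta$ replaced by $1/\alpha$. This replacement only accounts for the mass $\kappa$ of $T$. Set
$$\Sigma x=x+1_T(ab+a'm).$$
The operator $\Sigma$ is self-adjoint, and
$$\langle x,\Sigma x\rangle=\|x\|^2+\alpha L(n_b,n_m),\qquad L(n_b,n_m)=\frac{(n_b+\Lambda n_m)^2}{\gamma-\Delta}-\frac{n_b^2}\gamma-\Lambda n_m^2 .$$
Finally let $\mathcal X=\{x\in\mathcal H_T:\ x\perp\mathcal G_\perp,\ x\perp y-m\}$. It contains $1_Tb$ and $1_Tm$.

**Lemma A.3.** *There is a linear map $\mathcal Z:\mathcal X\to\mathcal G_\perp$ such that*
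$$x-\delta1_T\mathcal Zx\in\mathcal S^\perp,\qquad \Sigma x+(1-\delta)1_T\mathcal Zx\in\mathcal S .$$
*Moreover $\kappa\delta(1-\delta)\langle\mathcal Zx,\mathcal Zx'\rangle=\langle x,\Sigma x'\rangle$, and $\Sigma$ is positive definite.*

*Proof.* Let $c$ be finite and $x\in\mathcal X$. Put $U=\alpha z$ and $n=n_m=\langle y,x\rangle$, and define the scalars
$$e=\frac{Uk(\lambda+\beta c)}{1-\beta\bar q},\qquad j=cUk+e\bar q,\qquad s=\frac{U(\lambda+c)n+eq}{1-\beta}.$$
By (3) and (9),
$$e=\lambda Uk+\beta j,\qquad a'=\lambda j+ce,\qquad a\gamma=\alpha(\Lambda_1n+\Delta k)=(\lambda+\beta c)s+cU\lambda n .\tag{10}$$
We look for $\nu,\sigma\in\mathcal H$ and $w\in\mathcal H'$ such that, with
$$\varphi=f_1w+\bar\mu sy,\qquad \iota=(1-z)\varphi+U(g_2\nu+\lambda ny),\qquad \zeta=g_1\sigma+\lambda sy+c\iota-ab,$$
we have
$$\nu=x-\delta1_T\zeta,\qquad \sigma=\iota+cU\nu+em,\qquad w=\sqrt\alpha f_2(\sigma-\varphi)+\alpha\sqrt\mu(1-\bar\mu)su .\tag{11}$$

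*Step 1: (11) has a unique solution.* Consider the affine map that computes $\varphi,\iota,\zeta$ and then updates $\nu,\sigma,w$ in this order. Its linear part acts on $v=(\|\sigma\|^2,\|w\|^2,U^2\|\nu\|^2)$ through a nonnegative matrix $B$. Indeed, by independence of the Gaussian ranges and of $1_T$,
$$Bv=\Big((1-\tfrac1\alpha)^2v_2+E,\ \ \tfrac1\alpha v_2+\alpha E,\ \ \tfrac{z^2}\kappa V\Big),$$
where
$$V=v_1+c^2(1-z)^2v_2+c^2v_3,\qquad E=c^2z^2v_1+(1-c^2z)^2v_3+c^2z^2(\tfrac1\kappa-1)V .$$
Take the positive vector $v=(1-c^2z,\ 1/(1-z),\ z)$. If $1/\kappa$ were equal to $\alpha$, we would get $V=1/(\alpha z)$, $E=(1-c^2z)/\alpha$ and $Bv=v$.

Since $1/\kappa<\alpha$, we have $Bv\le v$, strictly in the third coordinate. Then $B^2v<v$ in all coordinates. So $B$ has spectral radius below one and the iteration converges. The solution is linear in $x$.

*Step 2: $\zeta\in\mathcal G_\perp$.* By (10) the coefficient of $y$ in $\zeta$ vanishes, so $\zeta\in\mathcal G$. It follows that
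$$\langle y,\nu\rangle=n,\qquad \langle y,\sigma\rangle=s,\qquad \sqrt\mu\langle u,w\rangle=\bar\mu s,\qquad Fw=\sigma .$$
Let $d_\nu=\langle m-y,\nu\rangle$ and $d_\sigma=\langle m-y,\sigma\rangle$. Pair the equations (11) with $m$, $m$ and $\hat u$ respectively. Using (8) we get
$$d_\nu=-\delta\bar q\langle\zeta,\xi\rangle,\qquad (1-\beta\bar q)d_\sigma=U(c+\lambda\bar q)d_\nu,\qquad \sqrt\mu\langle\hat u,w\rangle=\bar\mu\langle m,\sigma\rangle,$$
the third identity being used to obtain the second. Therefore
$$\langle\zeta,\xi\rangle=(\lambda+\beta c)d_\sigma+cU\lambda d_\nu=\alpha\Lambda d_\nu=-\alpha\delta\bar q\Lambda\langle\zeta,\xi\rangle .$$
By (9), $1+\alpha\delta\bar q\Lambda\ge1-\delta>0$. Hence $\zeta\perp\xi$, and we set $\mathcal Zx=\zeta$.

*Step 3: the two inclusions.* The projection of $x$ on $\mathcal G$ is $(n_b/\gamma-n)\xi=(k-a/\alpha)\xi$. The projection of $\nu$ is therefore
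$$k\xi-\frac1\alpha\big(g_1\sigma+c(1-z)f_1w+cUg_2\nu\big).$$
With (8) and (11) this gives
$$g_1^*\nu=\lambda km-\frac\sigma\alpha,\qquad g_2^*\sigma=U(1-c^2z)\nu+\lambda jm,\qquad f_1^*\sigma=\Big(1-\frac1\alpha\Big)w+\sqrt\mu\,j\hat u .$$
Since $U(1+c^2-c^2z)=1$, we obtain $(G+c)\sigma=\nu+\zeta+ab+a'm$. Thus $K_cw=\Sigma x+(1-\delta)1_T\zeta$.

In the other direction,
$$U(G+c)^*\nu=(1-z)(\sigma-\varphi-\bar\mu jm).$$
Moreover
$$F^*(\sigma-\varphi)=\frac w\alpha+f_1^*\sigma-w=\sqrt\mu\,j\hat u=\bar\mu jF^*m.$$
Hence $K_c^*\nu=0$, that is, $\nu\in\mathcal S^\perp$.

*Step 4: $c=\infty$.* Let $\Pi$ be the projection on $\mathcal S^\perp$. The two inclusions give
$$\delta(1-\delta)1_T\mathcal Zx=(1-\delta)x-\Pi\big((1-\delta)x+\delta\Sigma x\big).$$
As $c\to\infty$, $K_c/c$ converges in norm to $K_\infty$, which is bounded below. So $\Pi$, $\Sigma$ and $\mathcal Z$ converge, and the inclusions pass to the limit.

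*Step 5: positivity.* The inner product formula expresses the orthogonality of $\mathcal S$ and $\mathcal S^\perp$. It shows that $\Sigma\succeq0$ on the span of $1_Tb$ and $1_Tm$. On the complement of this span, $\Sigma$ is the identity.

Suppose $\langle x,\Sigma x\rangle=0$ for some $x$ in the span. Then $\mathcal Zx=0$, so $F^*\tau=0$, where $\tau=(G+c)^*x$, or $\tau=x$ if $c=\infty$. For finite $c$, $\tau$ equals $cx+g_2x$ plus a combination of $y$ and $m$. In both cases $f_1^*\tau$ is a multiple of $\hat u$. Applying $f_2^*$ to $F^*\tau=0$ then shows that $\tau$ is a multiple of $m$.

Now restrict to $R$, where $x=0$ and $m=y$. For finite $c$ the Gaussian $g_2x$ is a multiple of $y$ there, so $x=0$. For $c=\infty$ the multiple of $m$ must vanish, so again $x=0$. ∎

### A.4 The two certificates

For square-integrable functions $\nu(b,Z)$ let
$$\mathcal Q(\nu)=\mathbb E\nu^2+\delta^{-1}L(\mathbb E\,b\nu,\ \mathbb E\,\nu\tanh b).$$
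This is the quadratic form of $\Sigma$ under the law conditioned on $T$. By Lemma A.3 it is coercive. So the problem
$$\max\{2\,\mathbb EZ\nu-\mathcal Q(\nu):\ b\nu\ge0\}$$
has a unique maximizer $\nu_*$. With $h_*=\Sigma\nu_*-Z$, it is characterized by $b\nu_*\ge0$, $bh_*\ge0$ and $\nu_*h_*=0$. Writing $\epsilon=\operatorname{sign}b$, these conditions read
$$\epsilon\nu_*=(\epsilon Z-\varpi)_+,\qquad \epsilon h_*=(\varpi-\epsilon Z)_+,$$
with $(a,a')$ solving (3). This proves existence and uniqueness in Result 3.1. Complementarity and Stein's lemma give $\mathcal Q(\nu_*)=\mathbb EZ\nu_*=\mathcal D\in(0,1)$. In particular $\mathcal D$ is the value of the maximum.

**Lemma A.4.** *If $\mathcal D<\delta$, some $h\in\mathcal S$ satisfies $bh>0$ almost surely on $T$. If $\mathcal D>\delta$, some $\nu\in\mathcal S^\perp$ satisfies $b\nu>0$ almost surely on $T$.*

*Proof.* We use an iteration in the manner of [18], which [19] applied to the perceptron. Let $x_*=\nu_*-\mathcal DZ$. Then
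$$\mathbb EZx_*=0,\qquad \mathcal Q(x_*)=\mathcal D(1-\mathcal D),\qquad h_*=\Sigma x_*-(1-\mathcal D)Z.$$
For $\zeta\in\mathcal G_\perp$ with $\|\zeta\|\le1$ and a function $\phi(b,Z)$, set
$$\phi[\zeta]=1_T\,\mathbb E_Z\,\phi\big(b,\ \zeta+\sqrt{1-\|\zeta\|^2}\,Z\big).$$
This operation commutes with $\Sigma$. We have $x_*[\zeta]\in\mathcal X$, because $\mathbb EZx_*=0$ and $\mathbb E[y\mid b,\zeta]=\tanh b$.

Expand $x_*=\sum_l x_l(b)H_l(Z)$ in orthonormal Hermite polynomials. Then
$$\langle x_*[\zeta],\Sigma x_*[\zeta']\rangle=\kappa\,\Upsilon(\langle\zeta,\zeta'\rangle),\qquad \Upsilon(r)=\mathcal Q(x_0)+\sum_{l\ge1}r^l\,\mathbb Ex_l^2 .$$
On $[0,1]$ the function $\Upsilon$ is continuous, nonnegative and nondecreasing, with $\Upsilon(1)=\mathcal D(1-\mathcal D)$.

Take $t\ne0$ with $t^2\mathcal D(1-\mathcal D)<\delta(1-\delta)$. Set $\zeta_0=0$ and $\zeta_{i+1}=t\,\mathcal Z(x_*[\zeta_i])$. By Lemma A.3 and induction,
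$$\langle\zeta_i,\zeta_{i'}\rangle=r_{\min(i,i')},\qquad r_0=0,\qquad r_{i+1}=\frac{t^2\Upsilon(r_i)}{\delta(1-\delta)} .$$
The $r_i$ increase to a limit below one. So $(\zeta_i)$ is a Cauchy sequence, and its limit satisfies $\|\zeta\|<1$ and $\zeta=t\,\mathcal Z(x_*[\zeta])$.

- If $\mathcal D<\delta$, the choice $t=-(1-\delta)/(1-\mathcal D)$ is admissible, and Lemma A.3 gives $h_*[\zeta]\in\mathcal S$.
- If $\mathcal D>\delta$, the choice $t=-\delta/\mathcal D$ is admissible, and it gives $\nu_*[\zeta]\in\mathcal S^\perp$.

Since $\|\zeta\|<1$, the average over $Z$ makes the signs strict. ∎

### A.5 Back to finite size

*Proof of Result 3.2 and of part 1 of Result 3.1.* Let $h=K_cw$ be the first certificate and let $C>0$. Evaluate (4) at $Cw^N$ and divide by $|T|$. By Lemma A.1 this converges in probability to
$$\mathbb E\big[\log(1+e^{-C\operatorname{sign}(b^t)h})\ \big|\ T\big]+rC^2\|w\|^2/\kappa .$$
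We have $b^t\to b$ in $\mathcal H$ and $bh>0$ on $T$. So this limit can be made arbitrarily small by taking $C$ large, then $t$ large and $r$ small.

The minimizer of (4) does at least as well, and each disagreement with $\operatorname{sign}b^t$ costs at least $\log2$. It therefore agrees with $\operatorname{sign}b^t$ on all but an arbitrarily small fraction of $T$. The limiting error of $\operatorname{sign}b^t$ tends to $\Phi(-\sqrt\gamma)$ as $t\to\infty$. ∎

*Proof of part 2 of Result 3.1.* Fix $c$, and write $\nu\in\mathbb R^T$ for the vector attached to the second certificate. Then $\|K_c^T\nu\|=o(\sqrt N)$. Take $\eta$ from Lemma A.2. Choose $\eta'>0$ such that whp $|\nu_i|\ge\eta'$ on all but $\eta N/2$ test nodes.

Let $\|w\|=1$, $h=K_cw$ and $J=\{i\in T:\nu_ih_i\le0\}$. If $|J|\le\varepsilon N$ with $\varepsilon\le\eta/2$, then
$$\nu^Th\ge\eta'\eta\sqrt N-\|\nu_J\|\,\|K_c\| .$$
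By Lemma A.1 the squared coordinates of $\nu$ are uniformly integrable. So for small $\varepsilon$ the right side exceeds $\eta'\eta\sqrt N/2$, uniformly in $J$. This contradicts $\|K_c^T\nu\|=o(\sqrt N)$. Thus whp $|J|>\varepsilon N$ for every $w$; for $w=0$ this is trivial.

The contradiction survives a small fixed perturbation of $K_c$ in operator norm. After rescaling, the conclusion therefore holds for all self-loops in a fixed neighbourhood of $c$ in the projective line.

Since $\nu\tanh b>0$ in the limit, there is $\varepsilon'>0$ such that whp $m_i^{\rm BO}\operatorname{sign}\nu_i>\varepsilon'$ on all but $\varepsilon N/2$ test nodes. Hence whp, for all these self-loops and all $w$,
$$\sum_{i\in T}|m_i^{\rm BO}|\,\mathbf 1\{m_i^{\rm BO}h_i\le0\}\ge\varepsilon\varepsilon'N/2 .$$
Finitely many such neighbourhoods cover the projective line. Given the data, the sum above is a lower bound on the expected excess number of errors over the Bayes classifier. ∎

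## B Bayes-optimal performances

We consider the CSBM with $\alpha>1$. The function $\gamma\mapsto\mathbb E\tanh(\gamma+\sqrt\gamma Z)$ is increasing and concave [8, section 3.2]. So (1) is a fixed-point equation in $q$ for an increasing concave map that is positive at $0$. Its solution is unique, the slope there is below one, and the solution depends smoothly on the parameters.

**The AMP iteration.** Start from $m^0=1_Ry$, $q_0=\rho$ and $m^{-1}=\hat u^{-1}=0$. Let $\gamma_{t+1}$ and $q_{t+1}$ be obtained from $q_t$ by iterating (1). Set
$$\begin{aligned}\hat u^t&=\frac{\sqrt\mu}{1+\mu q_t}\big(F^Tm^t-\sqrt\mu(1-q_t)\hat u^{t-1}\big),\\ b^{t+1}&=\lambda(G+G^T)m^t-2\lambda^2(1-q_t)m^{t-1}+\sqrt\mu F\hat u^t-\frac{\mu\,m^t}{\alpha(1+\mu q_t)},\\ m^{t+1}&=1_Ry+1_T\tanh b^{t+1}.\end{aligned}\tag{12}$$
In the limit space, the subtracted terms cancel the adjoint terms of (6). The iterates therefore satisfy (7) with time indices.

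By induction, $\langle m^s,m^t\rangle=q_s$ and $\langle\xi^s,\xi^t\rangle=\gamma_s$ for $s\le t$. Indeed, the first identity gives the second at the next step. The second makes $b^t$ a sufficient statistic for $y$ among $b^1,\dots,b^t$, so that $m^t$ is a martingale. The iterates thus converge in $L^2$, and their limit satisfies (7).

**AMP computes the posterior means.** We adapt the area argument of [8, 9]. Let $\mathsf I(\gamma)$ be the mutual information between a uniform sign $y$ and $\sqrt\gamma y+Z$. Put $q_u=\mu q/(\alpha(1+\mu q))$ and
$$\Psi=\rho\log2+(1-\rho)\,\mathsf I(2\lambda^2q+\mu q_u)+\frac{\log(1+\mu q)}{2\alpha}+\frac{\lambda^2}2(1-q)^2+\frac\mu2(1-q)\Big(\frac1\alpha-q_u\Big).$$
This expression is stationary in $(q,q_u)$. Hence
$$\partial_{\lambda^2}\Psi=\frac{1-q^2}2,\qquad \partial_\mu\Psi=\frac{1/\alpha-qq_u}2,\qquad \partial_\rho\Psi=\log2-\mathsf I(\gamma).$$

Let $I_N(\rho)=I(y,u;A,X,R,y_R)/N$. Replace the entries of $A$, one at a time, by $\lambda y_iy_j/\sqrt N$ plus standard Gaussian noise. Given all other observations, either version of the entry carries information
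$$\frac{\lambda^2}{2N}\,\mathbb E\operatorname{Var}(y_iy_j\mid\text{others})+O(N^{-3/2}).$$
So $I_N$ changes by $O(N^{-1/2})$.

In the Gaussian model, apply the I-MMSE identity along $(s\lambda^2,s\mu)$ for $s\in[0,1]$. Bound the two minimum errors by those of $m^t(m^t)^T$ and $m^t(\hat u^t)^T$. As $N\to\infty$ and then $t\to\infty$, the resulting bound on the derivative of $I_N$ tends to the derivative of $\Psi$. Expectations converge because the normalized iterates have bounded moments of their norms. Integrating gives $\limsup I_N(\rho)\le\Psi(\rho)$.

Let $H_N(\rho)$ be the conditional entropy of one test label. The chain rule gives
$$I_N(1)-I_N(\rho)=\int_\rho^1H_N+o(1),\qquad I_N(1)\to\log2+\frac{\log(1+\mu)}{2\alpha}=\Psi(1).$$
Therefore $\liminf\int_\rho^1H_N\ge\int_\rho^1(\log2-\mathsf I(\gamma))$.

On the other hand, $H_N$ is at most the cross-entropy $\mathbb E\log(1+e^{-2y_ib_i^t})$ of AMP. So $\limsup H_N\le\log2-\mathsf I(\gamma)$ at every $\rho$. The two bounds force convergence in $L^1$. Since $H_N$ is monotone and the limit is continuous, the convergence holds at every $\rho\in(0,1)$.

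The cross-entropy minus $H_N$ is the mean Kullback–Leibler divergence between the posterior marginal and its AMP estimate. It vanishes as $N\to\infty$ and then $t\to\infty$. Pinsker's inequality gives $\|m^{\rm BO}-m^N\|=o(\sqrt N)$ in probability, and hence $\mathrm{Err}_N^{\rm BO}\to\Phi(-\sqrt\gamma)$.

## C Proofs of the consequences

### C.1 Result 4.1

We may assume $\delta<1$.

*Part 1.* The expression $\lambda^2\bar q+2\lambda c+\beta c^2$ is positive at $c=0$ and negative at $c=-\lambda\bar q$. It thus has a zero $c_0$ in between. There $\Delta>0$ and $L=\Delta n_b^2/(\gamma(\gamma-\Delta))$.

For any $a\ge0$ we have $-L/\delta\le-2an_b+\delta a^2\gamma(\gamma-\Delta)/\Delta$. Insert this in the maximization problem of A.4 and use $|b|\ge yb$:
$$\mathcal D\le\mathbb E(Z-ayb)_+^2+\delta a^2\gamma(\gamma-\Delta)/\Delta .$$
With $x=a\gamma/\sqrt{1+a^2\gamma}$, the right side is below $\delta$ exactly when $\mathbb E(Z-x)_+^2<\delta(1-x^2/\Delta)$. Every $x\in[0,\sqrt\Delta]$ arises in this way, because $\Delta<\gamma$. This proves (5). The ratio in (5) equals $2$ at $x=0$ and has positive derivative there.

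*Part 2.* Take $c=\infty$. Then $\Lambda\ge0$ and $\gamma-\Delta=2\lambda^2q$, while $\gamma$ stays bounded below as $\lambda\to0$. Since $0\le n_m\le n_b$, (3) gives $a'\ge0$ and $\delta a\ge n_b/(4\lambda^2)$ for small $\lambda$.

Suppose $\mathcal D=\mathbb P(Z>\varpi)\ge\delta$ along a sequence $\lambda\to0$. The densities of $Z$ and $b$ are bounded, so $\mathbb P(Z>\varpi+\varepsilon,\ |b|>\varepsilon)\ge\delta/2$ for a fixed $\varepsilon>0$. Then $n_b\ge\varepsilon^2\delta/2$ and $a\to\infty$. This forces $\mathcal D\to0$, a contradiction.

*Part 3.* The numbers $z$, $z|c|$ and $zc^2$ are at most $1/\alpha$. So $\Lambda$ and $\Delta$ are $O(1/\alpha)$, uniformly in $c$. Also $2\lambda^2\rho\le\gamma\le2\lambda^2+\mu$. Hence, for large $\alpha$, $\mathcal Q(\nu)\le C\,\mathbb E\nu^2$ with $C$ independent of $\alpha$ and $c$. It follows that $\mathcal D(c)\ge1/(2C)$, which exceeds $\delta$ for large $\alpha$. ∎

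### C.2 Result 4.2

Condition on $X,y,\sigma,R$ and write $\sqrt NG=\lambda yy^T/\sqrt N+\Xi$. The entries of $\Xi$ are independent, centered and bounded, with variance $1+o(1)$. Put $\varepsilon=e^{-\rho\lambda^2/2}$.

*The Bayes classifier makes few errors.* By the central limit theorem, $\operatorname{sign}(G1_Ry)$ has limiting test error $\Phi(-\lambda\sqrt\rho)<\varepsilon$. So whp the posterior expectation of its number of errors is at most $(\varepsilon+o(1))N$. Each node where it differs from the Bayes classifier contributes at least $1/2$ to this expectation. Hence whp the Bayes classifier makes at most $4\varepsilon N$ errors. We show that every $s\in\{\pm1\}^T$ with at most $4\varepsilon N$ errors is realized.

*Vectors orthogonal to the outputs are spread out.* Let $V$ consist of $M-1$ orthonormal columns in the column space of $X$, all orthogonal to $y$. For a fixed unit $\nu\in\mathbb R^T$, the vector $\nu^T\Xi_T$ has independent subgaussian coordinates. By the Hanson–Wright inequality [23], $\|\nu^T\Xi_TV\|^2/M$ concentrates at $1$, with failure probability exponentially small in $M$.

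The net argument of [22] then gives $c_1=c_1(p)>0$ with the following property. Whp, $\|\nu^T\Xi_TV\|/\sqrt M\in[1/2,3/2]$ for all unit $\nu$ with at most $k=\lfloor c_1M/\log(e\alpha)\rfloor$ nonzero entries.

Suppose $\nu^T\Xi_TV=0$. Split $\nu$ into blocks $\nu^0,\nu^1,\dots$ of size $k$, by decreasing magnitude. Then $\sum_{l\ge1}\|\nu^l\|\le\|\nu\|_1/\sqrt k$ and $\|\nu^0\|\le3\sum_{l\ge1}\|\nu^l\|$. Thus $\|\nu\|\le4\|\nu\|_1/\sqrt k$.

*Conclusion.* If $s$ is not realized, Gordan's alternative gives $\nu\ne0$ with $s_i\nu_i\ge0$ and $\nu^TG_TX=0$. In particular $\nu^T\Xi_TV=0$. Let $h=\sqrt NG_T\sigma$ and $v_i=(1-s_ih_i)_+$. Then
$$0=\nu^Th\ge\|\nu\|_1-\|\nu\|\,\|v\|,\qquad\text{so}\qquad \|v\|^2\ge k/16 .$$

Put $\ell=\lambda\omega$. We have $h_i=(\ell+o(1))y_i+\chi_i$, with $\chi_i$ independent, uniformly subgaussian and asymptotically standard Gaussian. Up to $o(1)$, $v_i\le(|\chi_i|-\ell+1)_+$ if $s_i=y_i$, and $v_i\le2\ell+(|\chi_i|-\ell+1)_+$ otherwise. Since $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, we get, uniformly in $s$,
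$$\|v\|^2/N\le2e^{-(\ell-1)^2/2}+32\lambda^2e^{-\rho\lambda^2/2}+o(1).$$
If $C(p,\rho)$ is large enough, the hypothesis makes this smaller than $c_1/(32\alpha\log(e\alpha))$. This contradicts $\|v\|^2\ge k/16$.

*The two models.* On the GLM–SBM take $\sigma\propto Xu$. On the CSBM take $\sigma\propto FF^Ty$. By (6),
$$FF^*y=\frac{1+\mu}\alpha\,y+f_1F^*y,\qquad\|F^*y\|^2=\frac{1+\mu}\alpha,$$
which gives $\omega^2=2\tau^\infty$. Given $y$, the law of this $\sigma$ is invariant under rotations fixing $y$, so $\|\sigma\|_\infty\to0$. ∎

### C.3 Result 4.3

Part 2 follows from Result 4.2, since $\lambda\omega=\sqrt{2\theta\log\alpha}$ and $\omega\to0$. We now prove part 1. Here $o_\alpha(1)$ denotes a quantity that vanishes as $\alpha\to\infty$.

*Upper bound.* Take $c=0$ and $w=F^TG^T1_Ry$, the direction of the empirical risk minimizer at infinite regularization. In the limit space, $\sigma=Fw$ satisfies
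$$\langle y,\sigma\rangle=\frac{\lambda\rho(1+\mu)}\alpha,\qquad \|\sigma\|^2=\frac{\rho(1+\alpha)+\lambda^2\rho^2(1+\mu)(1+\alpha+\mu)}{\alpha^2},\qquad g_2^*\sigma=\frac{1_Ry}\alpha .$$
The last term vanishes on $T$. So the test error tends to $\Phi(-\lambda\langle y,\sigma\rangle/\|\sigma\|)$, as predicted in [1]. This equals $\alpha^{-\theta+o_\alpha(1)}$.

*Lower bound.* For large $\alpha$, the following hold whp, simultaneously for all unit vectors $\sigma$ in the column space of $F$. We use standard Gaussian matrix and VC bounds [23].

1. $|y^T\sigma|/\sqrt N\le(1+o_\alpha(1))\sqrt{(1+\mu)/\alpha}$. Indeed $\|F^Ty\|^2/N\to(1+\mu)/\alpha$, and the singular values of $F$ are $1+O(\alpha^{-1/2})$.
2. At least a third of the test nodes have $y_i\sigma_i\le0$. Given $u$, for each fixed $w\neq0$ the event $y_i(Fw)_i\le0$ has probability $1/2+O(\alpha^{-1/2})$. The uniform deviation over half-spaces is also $O(\alpha^{-1/2})$.
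3. The $M$ largest coordinates of $\sigma$ have squared norm $O(\log\alpha/\alpha)$. This follows from a union bound on the norms of the submatrices of $F$ with $M$ rows.

Condition on such $X,y,R$. The case $w=0$ is trivial, and fact 2 settles $c=\infty$. Otherwise normalize $\sigma=Fw$ to unit length, so that
$$\sqrt N\,y_ih_i=\lambda y^T\sigma/\sqrt N+y_i(\Xi\sigma)_i+c\sqrt N\,y_i\sigma_i .$$
By fact 1 the first term is at most $(1+o_\alpha(1))\sqrt{2\theta\log\alpha}$. By fact 2, applied to $\pm\sigma$, the last term is nonpositive on a third of $T$.

In the middle term, the $M$ largest coordinates of $\sigma$ contribute at most $1$ with probability at least $1/2$, by fact 3 and Chebyshev's inequality. The other coordinates are at most $M^{-1/2}$ in size. By Berry–Esseen, their independent contribution is Gaussian with variance $1-o_\alpha(1)$, up to a uniform error $O(M^{-1/2})$. Hence every fixed $(c,w)$ makes at least $\pi|T|$ errors in expectation, where $\pi=\alpha^{-\theta-o_\alpha(1)}$.

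It remains to let $(c,w)$ depend on the graph. We use the symmetrization of Vapnik and Chervonenkis. Draw an independent copy of the rows of $G$. If some $(c,w)$ makes fewer than $\pi|T|/8$ errors on the original rows, then with probability at least $1/2$ it makes at least $\pi|T|/2$ errors on the copy.

The error sets are cut out by half-spaces in the $2M$ variables $y_i((GF)_i,F_i)$. By Sauer's lemma they form at most $e^{2M\log(e\alpha)}$ patterns on the doubled sample. Exchange each row with its copy independently at random. By Hoeffding's inequality, a given pattern is this unbalanced with probability at most $e^{-c_2\pi|T|}$, where $c_2>0$ is absolute.

Since $\theta<1$, for large $\alpha$ we have $c_2\pi|T|\ge4M\log(e\alpha)$, and the union bound tends to zero. So whp every $(c,w)$ has test error at least $\pi/8$. ∎
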